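# Dirichlet Marginals in Spatiotemporal Autoregressive Models for Areal Compositional Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regional shares are usually described either by Dirichlet distributions or by linear models for their log-ratios. This paper asks whether a log-ratio autoregression in space and time, with independent errors of arbitrary shape, can have exactly Dirichlet compositions in every region. For scalar coefficients, the answer is governed by the decomposition into direct and indirect effects. If the direct effect is at least as large as the indirect effect everywhere, every Dirichlet law with parameters at least 1/2 can be attained. If it is smaller everywhere, then generically no Dirichlet law can be attained, whatever the errors. On homogeneous maps this gives an exact threshold. In particular, an arbitrarily weak spatial effect can make Dirichlet marginals impossible once temporal persistence exceeds 1/2. For cross-component effects, the coefficient of a first-order autoregression must act as a Markov chain whose equilibrium is the mean composition. Positive transition probabilities suffice for concentrated Dirichlet laws, and the construction extends to arbitrary maps and lag sets under moderate dependence.

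*Keywords: Compositional data, Dirichlet distribution, direct and indirect effects, self-decomposability, spatial econometrics*

## 1 Introduction

The shares of property types in a district, or of sectors in a municipality, can be analysed in two established ways (Aitchison, 1986). The Dirichlet family is closed under merging and discarding parts, and gives expected shares in closed form. Log-ratio coordinates make linear models available, together with their spatial multipliers and impulse responses. Following the second route, Eckardt and Otto (2025) extend the multivariate simultaneous autoregression (Yang and Lee, 2017) to compositional panels. Their quasi-likelihood approach leaves the shape of the errors open. It is therefore natural to ask whether the errors can be chosen so that the compositions are Dirichlet, in which case one model would have the advantages of both approaches.

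Dirichlet time series models typically prescribe the conditional distribution rather than the marginal one (Zheng and Chen, 2017; Franchi and Truquet, 2023). Prescribed marginals can be obtained through latent variables (Pitt et al., 2002), and Chen et al. (2026) study a diffusion with Dirichlet equilibrium. These processes are not linear in the log-ratios. For a linear first-order autoregression with a scalar coefficient, the question is one of self-decomposability (Gaver and Lewis, 1980), which log-gamma laws possess (Shanbhag and Sreehari, 1977). With a matrix coefficient, it concerns the decomposability semigroup of Urbanik (1972). The closest spatial result is Theorem 4.1 of Karcher et al. (2017), who solve the equation linking the Lévy densities of a moving average and its noise when one coefficient dominates. Their condition is not necessary, and their theorem does not assert that the solution is non-negative, as it must be to define an error law.

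We are not aware of a result that decides the question under simultaneous spatial dependence. This paper provides a construction and a matching impossibility theorem. The latter covers all error laws, infinitely divisible or not, and all Dirichlet parameters at once.

Several tools are borrowed. The construction uses an alternating series as in Karcher et al. (2017), and a comparison of Lévy densities familiar from gamma ratios (Karp and Prilepkina, 2016). Studying linear forms through zeros of exponential sums goes back to Linnik (see Kagan et al., 1973, and also Jacobsen et al., 2009). Locating such zeros by twisting with a character is Bohr's method, as used by Davenport and Heilbronn (1936). The additional step here is to obtain the character from the Perron roots of the map with one region removed. The matrix case leads to a positivity problem for inverse Laplace transforms, of the type studied by Scott and Sokal (2014).

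We first describe two motivating cases (Section 2), then state the results (Section 3) and evaluate the threshold in concrete designs (Section 4). Section 5 concludes. All proofs are in the Appendix.

## 2 Two Cases of Persistent Regional Compositions

Eckardt and Otto (2025) analyse annual sector shares in Spanish municipalities. The estimated own-lag coefficients are 0.967 and 0.951, while all spatial coefficients are below 0.02 and insignificant. A first-order autoregression with a scalar coefficient in $[0,1)$ and no spatial term admits every Dirichlet marginal, by the self-decomposability just mentioned. One would expect so small a spatial term to make no difference.

Their other case concerns monthly property transactions in Berlin, modelled with lags 1, 6 and 12. The diagonal spatial coefficients are 0.054 and 0.088, and no single temporal coefficient exceeds 0.4. Here one would expect the moderate size of each coefficient to leave room for Dirichlet marginals.

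The results below show that neither line of reasoning is valid. Once a spatial term is present, what matters is the share of the total response that occurs immediately and in the same region.

## 3 Modelling Framework and Attainable Dirichlet Laws

We fix the notation in Section 3.1, derive the threshold in Section 3.2, and treat cross-component effects in Section 3.3.

### 3.1 Dirichlet compositions in space-time

Let $\mathbf V$ be a $(D-1)\times D$ matrix with orthonormal rows and $\mathbf V\mathbf 1=\mathbf 0$, where $D\ge2$. A composition $Z$, written as a row vector, has isometric log-ratio coordinates $\operatorname{ilr}(Z)=(\log Z)\mathbf V^\top$. A composition $Z\sim\operatorname{Dir}(\alpha)$ is the closure of independent gamma variables. Hence $\operatorname{ilr}(Z)$ has characteristic function
$$
f(\xi)=\prod_{l=1}^D\frac{\Gamma(\alpha_l+\mathrm iv_l)}{\Gamma(\alpha_l)},\qquad v=\mathbf V^\top\xi,\quad \xi\in\mathbb R^{D-1}. \tag{1}
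$$
We write $\alpha=a\mu$, where $a=\sum_l\alpha_l$ is the concentration and the column vector $\mu$ is the mean composition.

Let $\mathbf Y_t$ have rows $Y_t(i)=\operatorname{ilr}(Z_t(i))$ for regions $i=1,\dots,n$. Without covariates, the model of Eckardt and Otto (2025) is
$$
\mathbf Y_t=\mathbf W\mathbf Y_t\mathbf\Psi+\sum_{\ell=1}^L\mathbf Y_{t-\tau_\ell}\mathbf\Pi_\ell+\mathbf E_t, \tag{2}
$$
with integer lags $1\le\tau_1<\dots<\tau_L$. The intercept is absorbed in $\mathbf E_t$, and $L=0$ gives the purely spatial model.

**Assumption 1.** The rows $E_t(i)$ are independent over $t\in\mathbb Z$ and $i$. Their law may depend on $i$, but not on $t$.

No moments are required, and the coordinates within a row may be dependent.

**Assumption 2.** The matrix $\mathbf W$ is non-negative, with zero diagonal and unit row sums.

We always take $\mathbf I-\mathbf\Psi^\top\otimes\mathbf W$ to be invertible. Then (2) determines impulse response matrices $\mathbf G_h(i,j)$, and its causal stationary solution is
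$$
Y_t(i)=\sum_{h\ge0}\sum_{j=1}^nE_{t-h}(j)\,\mathbf G_h(i,j). \tag{3}
$$
We call $\operatorname{Dir}(\alpha)$ **attainable** if there are errors satisfying Assumption 1 for which (3) converges almost surely and $Z_t(i)\sim\operatorname{Dir}(\alpha)$ for every $i$.

### 3.2 Direct effects, indirect effects and the threshold

Consider first the *scalar model*
$$
\mathbf\Psi=\psi\mathbf I,\qquad \mathbf\Pi_\ell=p_\ell\mathbf I,\qquad \psi,p_\ell\ge0,\qquad \gamma=\psi+\sum_\ell p_\ell<1 .
$$
Here $\mathbf G_h(i,j)=g_h(i,j)\mathbf I$, and the total effect $\sum_{h,j}g_h(i,j)$ equals $1/(1-\gamma)$ in every region. The *direct effect* in region $j$ is
$$
d_j=g_0(j,j)=[(\mathbf I-\psi\mathbf W)^{-1}]_{jj}.
$$
We call the remainder, which arrives from other regions or earlier periods, the *indirect effect*. For $L=0$ this is the usual decomposition of LeSage and Pace (2009). The ratio of the indirect to the direct effect is
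$$
r_j=\frac1{(1-\gamma)d_j}-1,
$$
and its extreme values over the map are denoted by $r_{\min}$ and $r_{\max}$.

**Theorem 3.1.** *Under Assumptions 1 and 2, suppose that the scalar model has $r_{\max}\le1$. Then every $\operatorname{Dir}(\alpha)$ with $\min_l\alpha_l\ge1/2$ is attainable, with infinitely divisible errors that have moments of all orders.*

Since $d_j\ge1$, the theorem applies on every map, and for every lag set, when $\gamma\le1/2$. For the converse, we require that no single region disconnects the map.

**Assumption 3.** We have $n\ge3$. For each $j$, the matrix $\mathbf W_{-j}$ obtained by deleting row and column $j$ is irreducible.

We call $\mathbf W$ *walk-regular* if each of its powers has a constant diagonal. This holds whenever the symmetries of $\mathbf W$ act transitively on the regions, as for rings and for rook or queen contiguity on a torus. All $r_j$ then have a common value $r$.

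**Theorem 3.2.** *Under Assumptions 1 to 3, let $\mathbf W$ be either*

*(a) walk-regular, or*

*(b) the row-standardisation of positive symmetric weights on the edges of a given contiguity graph, with the weights outside a certain Lebesgue null set.*

*Fix $\xi\ne\mathbf 0$. For almost every positive $(\psi,p_1,\dots,p_L)$ with $\gamma<1$ and $r_{\min}>1$, no Dirichlet law is attainable in any model (2) satisfying*
$$
\mathbf\Psi\xi=\psi\xi,\qquad \mathbf\Pi_\ell\xi=p_\ell\xi\quad(\ell=1,\dots,L).
$$

This includes the scalar model, and the exceptional set does not depend on $\alpha$. Combining the two theorems gives an exact threshold.

**Corollary 3.3.** *Under Assumptions 1 to 3, the following hold for almost every coefficient vector of the scalar model.*

*(i) If $\mathbf W$ is walk-regular, some Dirichlet law is attainable if and only if $r\le1$, that is, if and only if the direct effect is at least as large as the indirect effect.*

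*(ii) For arbitrary $\mathbf W$, some Dirichlet law is attainable with identically distributed errors if and only if $r_{\max}\le1$ and the multiset of positive responses $\{g_h(i,j)\}_{h,j}$ is the same for all $i$.*

*In either case, if one Dirichlet law can be attained, so can all those with $\min_l\alpha_l\ge1/2$.*

For symmetric $\alpha$, the covariance matrix of $\operatorname{ilr}(Z)$ is a multiple of the identity. By (3), the errors in (ii) then have the spherical covariance assumed by Eckardt and Otto (2025).

### 3.3 Cross-component effects and their interpretation on the simplex

To a $(D-1)\times(D-1)$ matrix $\mathbf A$ we attach
$$
\mathbf P_{\mathbf A}=\mathbf V^\top\mathbf A\mathbf V(\mathbf I-\mu\mathbf 1^\top)+\mu\mathbf 1^\top,\qquad 
|\mathbf A|_\mu=\max_{k,l}\Big(1-\frac{(\mathbf P_{\mathbf A})_{kl}}{\mu_k}\Big).
$$
The matrix $\mathbf P_{\mathbf A}$ has unit column sums. It is characterised by $\mathbf P_{\mathbf A}\mu=\mu$ and $\mathbf P_{\mathbf A}\mathbf V^\top=\mathbf V^\top\mathbf A$. Thus $|\mathbf A|_\mu\le1$ means that $\mathbf P_{\mathbf A}$ is the transition matrix of a Markov chain on the parts, with equilibrium $\mu$. In that case $|\mathbf A|_\mu$ is its one-step separation distance (Aldous and Diaconis, 1987). Strict inequality means that all transition probabilities are positive.

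The function $|\cdot|_\mu$ is a maximum of linear forms, so it is subadditive and positively homogeneous. It is positive for $\mathbf A\ne\mathbf 0$, because the columns of $\mathbf P_{\mathbf A}-\mu\mathbf 1^\top$ sum to zero. By compactness, $\|\mathbf A\|\le C_\mu|\mathbf A|_\mu$. Finally, it is submultiplicative, because $\mathbf P_{\mathbf A\mathbf A'}=\mathbf P_{\mathbf A}\mathbf P_{\mathbf A'}$ and products of non-negative matrices are non-negative.

**Theorem 3.4.** *Under Assumption 1, consider $\mathbf Y_t=\mathbf Y_{t-1}\mathbf\Pi+\mathbf E_t$.*

*(i) If $\operatorname{Dir}(a\mu)$ is attainable for some $a>0$, then $|\mathbf\Pi|_\mu\le1$.*

*(ii) For each $\bar r\in(0,1)$ there is $a_0(\mu,\bar r)$ with the following property. If $|\mathbf\Pi|_\mu\le\bar r$ and $a\ge a_0$, then $f(\xi)/f(\mathbf\Pi\xi)$ is a characteristic function and $\operatorname{Dir}(a\mu)$ is attainable.*

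Up to its boundary, the set of coefficients compatible with a Dirichlet law of mean $\mu$ is therefore a polytope of Markov chains. The proof also gives an integral formula for the error density.

The condition can be read from the local effects on the simplex used by Eckardt and Otto (2025). Evaluate the Jacobians at $\mu$. A small change $\delta$ in the past shares then changes the present shares by
$$
\operatorname{diag}(\mu)\,\mathbf P_{\mathbf\Pi}^\top\operatorname{diag}(\mu)^{-1}\delta .
$$
This matrix is the time reversal of $\mathbf P_{\mathbf\Pi}$. Dirichlet marginals thus force the local effect at the mean to be a redistribution of shares in non-negative proportions that preserves $\mu$.

This is much stronger than stability. The coefficient $\mathbf\Pi=-c\mathbf I$ with $c>0$ requires $c\le\min_k\mu_k/(1-\mu_k)$. For three parts with equal means, a rotation and dilation by a complex number $z$ requires $z$ to lie in the triangle spanned by the cube roots of unity.

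For general matrices in (2), it suffices to check a scalar comparison model.

**Theorem 3.5.** *Under Assumptions 1 and 2, put $\psi=|\mathbf\Psi|_\mu$ and $p_\ell=|\mathbf\Pi_\ell|_\mu$. Suppose that these scalars give $\gamma<1$ and $r_{\max}\le\bar r$ for some $\bar r\in(0,1)$. Then $\operatorname{Dir}(a\mu)$ is attainable in (2) whenever $a\ge a_0(\mu,\bar r)$ and $a\min_l\mu_l\ge1/2$.*

The matrices need not commute, and for given $\bar r$ the required concentration depends neither on the map nor on the lags. A suitable $\bar r$ exists whenever $|\mathbf\Psi|_\mu+\sum_\ell|\mathbf\Pi_\ell|_\mu<1/2$.

## 4 Thresholds in Lattice and Empirical Designs

For $L=0$ and walk-regular $\mathbf W$, the critical coefficient $\psi^*$ solves $2(1-\psi)\,n^{-1}\operatorname{tr}(\mathbf I-\psi\mathbf W)^{-1}=1$. This gives the following values, where the last three are limits as the map grows.

| Map | $\psi^*$ |
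|---|---|
| $n$ mutually adjacent regions | $(n-1)/(2n-3)$ |
| Ring | $3/5$ |
| Torus, rook contiguity | $\approx0.54$ |
| Torus, queen contiguity | $\approx0.52$ |

On any map, a walk needs at least two steps to return to its starting point, so $1\le d_j\le1/(1-\psi^2)$. Consequently,
$$
\gamma\le\tfrac12\ \Longrightarrow\ r_{\max}\le1,\qquad\qquad \gamma>\tfrac12(1+\psi^2)\ \Longrightarrow\ r_{\min}>1 .
$$
Letting $\psi\downarrow0$ shows that the universal constant $1/2$ stated after Theorems 3.1 and 3.5 cannot be increased.

These bounds also reveal a discontinuity. With one lag and $\psi=0$, every $p_1\in[0,1)$ is compatible with Dirichlet marginals. On the maps of Theorem 3.2, almost every pair with $p_1>1/2$ and $\psi>0$ is incompatible, however small $\psi$ is. The Spanish estimates have this pattern of high persistence and a tiny spatial term.

For spatial coefficients of the size found in Berlin, the critical value of $\gamma$ lies between 0.5 and 0.505. The diagonal estimates add up to about 0.91 in the first coordinate and 0.78 in the second. These comparisons are indicative only, since they ignore the off-diagonal estimates and an almost-everywhere theorem does not certify a particular rounded value.

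## 5 Conclusion

A spatiotemporal log-ratio autoregression can have exactly Dirichlet compositions. For scalar coefficients on homogeneous maps, it generically does so precisely when the direct effect accounts for at least half of the total effect. Cross-component effects bring a second restriction, expressed through Markov chains on the parts.

Some cases remain undecided. These include parameters $\alpha_l<1/2$ below the threshold, region-specific errors when $r_{\min}\le1<r_{\max}$, and the null sets in Theorem 3.2. In particular, binary weights on a bounded grid are covered by Theorem 3.1 and Corollary 3.3(ii), but we have not shown that they avoid the null set in Theorem 3.2(b). For general matrices in the spatial model, Theorem 3.5 is only a sufficient condition. Finally, the impossibility concerns exact equality in law, and it would be useful to know how closely a Dirichlet law can be approximated beyond the threshold.

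## Appendix

### Proofs of the theorems

We begin with a path representation of the scalar model. A walk starts at $(i,0)$. From $(k,h)$ it moves to $(k',h)$ with probability $\psi w_{kk'}$, moves to $(k,h+\tau_\ell)$ with probability $p_\ell$, and is killed with probability $1-\gamma$. Iterating (2) shows that $g_h(i,j)$ is the expected number of visits to $(j,h)$.

For $(j,h)\ne(i,0)$, let $b_h(i,j)$ be the probability of reaching $(j,h)$. Splitting at the first visit gives $g_h(i,j)=d_jb_h(i,j)$. Put $b_0(i,i)=0$. Then
$$
b_h(i,j)\le\gamma,\qquad \sum_{h,j}b_h(i,j)=\sum_j\Big[(1-\gamma)\sum_hg_h(i,j)\Big]r_j\in[r_{\min},r_{\max}], \tag{4}
$$
because the bracketed weights sum to one. With $U_t(j)=d_jE_t(j)$, equation (3) becomes
$$
Y_t(i)=U_t(i)+\sum_{h,j}b_h(i,j)\,U_{t-h}(j). \tag{5}
$$

Call a continuous function $\phi$ with $\phi(\mathbf 0)=0$ an *exponent* if $e^\phi$ is a characteristic function. Exponents are preserved by sums, linear substitutions and locally uniform limits. The same is true of the exponents of infinitely divisible laws.

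#### Proof of Theorem 3.1

**Step 1: Removing scaled copies of the target law.** Let $\kappa$ be the exponent of the centred vector $\operatorname{ilr}(Z)-\mathbb E\operatorname{ilr}(Z)$. By (1) and Malmstén's formula for $\log\Gamma$,
$$
\kappa(\xi)=\sum_l\int_0^\infty\big(e^{-\mathrm iv_lx}-1+\mathrm iv_lx\big)\frac{H_l(x)}{x^2}\,dx,\qquad 
H_l(x)=e^{-(\alpha_l-1/2)x}\frac{x}{2\sinh(x/2)} .
$$
In particular, $|\kappa(\xi)|\le C\|\xi\|^2$. For $\beta>0$, the function $\kappa(\beta\xi)$ has the same representation with $\beta H_l(x/\beta)$ in place of $H_l(x)$.

Since $\alpha_l\ge1/2$, each $H_l$ is decreasing. For positive numbers $\beta_k$ with $\sum_k\beta_k\le1$, it follows that $\sum_k\beta_kH_l(x/\beta_k)\le H_l(x)$. Therefore
$$
\kappa(\xi)-\sum_k\kappa(\beta_k\xi)\quad\text{is an infinitely divisible exponent.} \tag{6}
$$

**Step 2: Solving for the errors.** For a vector of functions $\phi=(\phi_1,\dots,\phi_n)$, define
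$$
(\mathcal K\phi)_i(\xi)=\sum_{h,j}\phi_j\big(b_h(i,j)\xi\big).
$$
Regard $\kappa$ as a vector with equal components. By (4), $\sum_{h,j}b_h(i,j)^2\le\gamma$, so $|(\mathcal K^m\kappa)_i(\xi)|\le C\gamma^m\|\xi\|^2$. The series
$$
\phi=\sum_{m\ge0}(-\mathcal K)^m\kappa=\sum_{m\ge0}\mathcal K^{2m}(\kappa-\mathcal K\kappa) \tag{7}
$$
thus converges locally uniformly and satisfies $\phi+\mathcal K\phi=\kappa$.

By (4) and (6), the components of $\kappa-\mathcal K\kappa$ are infinitely divisible exponents. The operator $\mathcal K$ preserves this property, so the second series in (7) shows that each $\phi_i$ has it too.

**Step 3: Construction.** Take independent $U_t(i)$ with exponents $\phi_i$. Since $|\phi_i(\xi)|\le C'\|\xi\|^2$, they have mean zero and finite variance, and (5) converges almost surely. Its exponent is $(\phi+\mathcal K\phi)_i=\kappa$. The errors
$$
E_t(i)=U_t(i)/d_i+(1-\gamma)\,\mathbb E\operatorname{ilr}(Z)
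$$
therefore give the required marginal. Each $U_t(i)$ is an independent summand of a vector whose moment generating function is finite near zero, so it has moments of all orders. ∎

#### Proof of Theorem 3.2

We first construct a homomorphism that separates the direct effects from all other responses. We then use it to produce zeros of a determinant that are incompatible with a Dirichlet marginal.

**Step 1: Zeros of the direct effects.** Put $\mathbf M(x)=(\mathbf I-x\mathbf W)^{-1}$ and $R_j=1/\rho(\mathbf W_{-j})$, where $\rho$ is the spectral radius. Assumption 3 makes $\mathbf W$ irreducible, so $1<R_j<\infty$. Block inversion gives, as rational functions,
$$
M_{jj}(x)=\frac1{1-F_j(x)},\qquad M_{ij}(x)=F_{ij}(x)M_{jj}(x)\quad(i\ne j),
$$
where
$$
(F_{ij}(x))_{i\ne j}=x(\mathbf I-x\mathbf W_{-j})^{-1}(w_{ij})_{i\ne j},\qquad F_j(x)=x\sum_{i\ne j}w_{ji}F_{ij}(x).
$$
By the Perron–Frobenius theorem, all $F_{ij}$ and $F_j$ are positive and strictly increasing on $(0,R_j)$, with a simple pole at $R_j$. Unit row sums give $F_j(1)=1$. Hence column $j$ of $\mathbf M(x)$ is strictly negative for $1<x<R_j$. At $x=R_j$, the entry $M_{jj}$ has a simple zero, while the other entries of that column are finite and negative.

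We claim that every $R\in\{R_1,\dots,R_n\}$ has the following property.

> **(S)** The matrix $\mathbf I-R\mathbf W$ is invertible. Every entry of $\mathbf M(R)^k$, $k\ge1$, is non-zero, except the entries $M_{jj}(R)$ of the first power for which $R_j=R$.

First take $R=\min_jR_j$. By the preceding paragraph, $\mathbf M$ has no pole at $R$, so $\mathbf I-R\mathbf W$ is invertible. The matrix $-\mathbf M(R)$ is positive except for the stated diagonal zeros. Since $n\ge3$, its higher powers are strictly positive. Thus (S) holds at the smallest $R_j$.

In case (a), the functions $M_{jj}$ coincide. So do their first zeros in $(1,\infty)$, which are the $R_j$, and the claim follows.

In case (b), fix $j$. The number $R_j$ is a real-analytic function of the positive edge weights, because the Perron root is simple. The same holds for $\det(\mathbf I-R_j\mathbf W)$ and for the entries of the powers of the adjugate of $\mathbf I-R_j\mathbf W$.

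Multiply the weights of all edges at $j$ by $\delta$, and let $\delta\downarrow0$. Then column $j$ of $\mathbf W$ tends to zero, and $\mathbf W_{-j}$ tends to an irreducible stochastic matrix $\mathbf W'$. Thus $\rho(\mathbf W_{-j})\to1$, whereas $\rho(\mathbf W_{-k})\to\rho(\mathbf W'_{-k})<1$ for $k\ne j$. For small $\delta$, therefore, $R_j$ is the unique minimum.

It follows that none of these countably many analytic functions vanishes identically, apart from the $(j,j)$ entry of the adjugate itself. Their zero sets are null. Excluding them for every $j$ proves the claim.

**Step 2: A separating homomorphism.** Let $v=\mathbf V^\top\xi$. Let $\mathbb K$ be the countable field of real numbers that are algebraic over the field generated by the entries of $\mathbf W$ and $v$. For $\operatorname{Re}s\ge1$, define the $n\times n$ matrix
$$
\mathbf N(s)_{ij}=\sum_hb_h(i,j)^s,
$$
omitting zero terms. For real $s$ its off-diagonal entries are positive. Let $\lambda(s)$ be its Perron root.

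We exclude the coefficient vectors that are algebraically dependent over $\mathbb K$, and those with $\lambda(1)\in\mathbb K$. The first set is null. So is the second, because $\lambda(1)$ is strictly increasing in $\psi$.

The field $\mathbb K(\psi,p_1,\dots,p_L)\subset\mathbb R$ is now a field of rational functions. Each $R_j$ lies in $\mathbb K$. For $R=R_j$, the order of vanishing along $\psi=R$ is a valuation $\nu_R$ on this field that is zero on $\mathbb K\setminus\{0\}$.

An integer-valued valuation extends to a rational-valued valuation on any larger field: take the Gauss extension along a transcendence basis, and then extend to the remaining algebraic extension (Engler and Prestel, 2005, Chapters 2 and 3). We extend $\nu_R$ to $\mathbb R$ in this way, so that
$$
\nu_R(xy)=\nu_R(x)+\nu_R(y),\qquad \nu_R(x+y)\ge\min\{\nu_R(x),\nu_R(y)\}.
$$
Let $\nu$ be the sum of the $\nu_R$ over the distinct values $R$ among $R_1,\dots,R_n$. Then $\nu:(0,\infty)\to\mathbb Q$ is a homomorphism, and we claim that
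$$
\nu\big(b_h(i,j)\big)=-1\quad\text{whenever }b_h(i,j)>0, \tag{8}
$$
$$
\nu(x+k)\ \text{ is constant for all large integers }k,\text{ for each }x>0. \tag{9}
$$

To prove (8), expand $(\mathbf I-\psi\mathbf W-\sum_\ell p_\ell z^{\tau_\ell}\mathbf I)^{-1}$ in powers of $z$. This gives
$$
g_h(i,j)=\sum_{k\ge0}c_{h,k}(p)\,[\mathbf M(\psi)^{k+1}]_{ij},
$$
where $c_{h,k}$ is the coefficient of $z^h$ in $(\sum_\ell p_\ell z^{\tau_\ell})^k$. The polynomial $c_{h,k}$ is homogeneous of degree $k$, so terms with different $k$ cannot cancel. Also $c_{h,0}=0$ for $h\ge1$. By (S), every positive response other than a direct effect restricts to a non-zero polynomial in $p$ at $\psi=R$. Its value under $\nu$ is therefore zero. Step 1 gives $\nu(d_j)=1$, and (8) follows.

To prove (9), note that non-zero integers have valuation zero. If one $\nu_R(x+k)$ is negative, then all of them are equal. Otherwise they are all non-negative, and at most one is positive.

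**Step 3: A Mellin identity.** Suppose that $\operatorname{Dir}(\alpha)$ is attainable. Multiplying (2) by $\xi$ shows that $\mathbf G_h(i,j)\xi=g_h(i,j)\xi$. Hence (5) holds for the real variables $Y_t(i)\xi$ and $d_jE_t(j)\xi$.

For $x>0$, put $u_j(x)=-\log|\mathbb E\exp(\mathrm ixd_jE_t(j)\xi)|\ge0$. Let $\mathcal Y$ be the multiset of numbers $|v_l|/(\alpha_l+k)$ with $v_l\ne0$ and $k=0,1,\dots$. By (1) and the product formula for the gamma function,
$$
u_i(x)+\sum_{h,j}u_j\big(b_h(i,j)x\big)=\frac12\sum_{y\in\mathcal Y}\log(1+x^2y^2). \tag{10}
$$
The right-hand side is $O(x^2)$ at zero and $O(x)$ at infinity. All terms on the left are non-negative, so each $u_i$ satisfies the same bounds.

Thus $\hat u_i(s)=\int_0^\infty u_i(x)x^{-s-1}dx$ converges for $1<\operatorname{Re}s<2$. Transforming (10) gives
$$
\big(\mathbf I+\mathbf N(s)\big)\hat u(s)=\frac{\pi\,\Xi(s)}{2s\sin(\pi s/2)}\,\mathbf 1,\qquad \Xi(s)=\sum_{y\in\mathcal Y}y^s. \tag{11}
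$$

As an independent summand of $Y_t(i)\xi$, the variable $d_iE_t(i)\xi$ has a finite moment generating function near zero. So $u_i$ has a convergent power series near zero. Integrating that series termwise on a small interval continues $\hat u_i$ meromorphically to $\operatorname{Re}s>1$, with poles only at integers. Hence (11) holds at every non-real point of this half-plane. At such a point, for any vector $z$,
$$
z^\top(\mathbf I+\mathbf N(s))=\mathbf 0\ \text{ and }\ z^\top\mathbf 1\ne0\quad\Longrightarrow\quad\Xi(s)=0. \tag{12}
$$

**Step 4: Twisting.** By (4), $\lambda(1)\ge r_{\min}>1$, and $\lambda(s+\delta)\le\gamma^\delta\lambda(s)$ for $\delta>0$. There is therefore $\sigma>1$ with $\lambda(\sigma)=1$ and $\lambda'(\sigma)<0$.

The root $\lambda$ continues analytically, as a simple eigenvalue, to a complex neighbourhood of $(1,\infty)$. For real $\theta$ near $\pi$, the inverse function theorem gives $s_\theta$ near $\sigma$ with
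$$
\lambda(s_\theta)=e^{\mathrm i(\theta-\pi)}. \tag{13}
$$
The matrix $\mathbf I+e^{-\mathrm i\theta}\mathbf N(s_\theta)$ has a one-dimensional left kernel. This kernel is spanned by a vector close to the positive left Perron vector of $\mathbf N(\sigma)$, so its non-zero elements have non-zero coordinate sum.

Fix such a $\theta$. Kronecker's theorem states that prescribed phases for finitely many numbers $y^{\mathrm iT}$ can be approximated simultaneously, with arbitrarily large real $T$, if the phases respect all multiplicative relations among the $y$. The phases $e^{\mathrm i\theta\nu(y)}$ do so, because $\nu$ is a homomorphism. A diagonal argument gives $T_m\to\infty$ such that $y^{\mathrm iT_m}\to e^{\mathrm i\theta\nu(y)}$ whenever $y$ belongs to $\mathcal Y$ or is one of the positive $b_h(i,j)$.

By (8) and dominated convergence,
$$
\mathbf N(s+\mathrm iT_m)\to e^{-\mathrm i\theta}\mathbf N(s),\qquad 
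\Xi(s+\mathrm iT_m)\to\Xi_\theta(s):=\sum_{y\in\mathcal Y}e^{\mathrm i\theta\nu(y)}y^s,
$$
locally uniformly on $\operatorname{Re}s>1$.

The function $\det(\mathbf I+e^{-\mathrm i\theta}\mathbf N(s))$ vanishes at $s_\theta$ and tends to one as $s\to+\infty$. By Hurwitz's theorem, there are points $s_m'\to s_\theta$ at which $\mathbf I+\mathbf N(s_m'+\mathrm iT_m)$ is singular. Along a subsequence, unit left null vectors converge to an element of the kernel described above. Their coordinate sums are therefore eventually non-zero. Now (12) gives $\Xi(s_m'+\mathrm iT_m)=0$, and in the limit
$$
\Xi_\theta(s_\theta)=0\qquad\text{for all }\theta\text{ near }\pi. \tag{14}
$$

**Step 5: Contradiction.** By (9), $\nu$ takes finitely many values on $\mathcal Y$. Hence
$$
Q(s)=\sum_{y\in\mathcal Y}e^{\mathrm i\pi\nu(y)}\lambda(s)^{\nu(y)}y^s,
$$
with principal powers, is analytic on a connected neighbourhood of $(1,\infty)$. By (13) and (14), it vanishes on the arc $\theta\mapsto s_\theta$. It therefore vanishes identically.

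Let $c_l\in\mathbb Q$ be the eventual value of $\nu(|v_l|/(\alpha_l+k))$ as $k\to\infty$. Since $(s-1)\sum_k(\alpha_l+k)^{-s}\to1$ as $s\downarrow1$,
$$
0=\lim_{s\downarrow1}(s-1)Q(s)=\sum_{l:\,v_l\ne0}|v_l|\,e^{\mathrm i\pi c_l}\lambda(1)^{c_l}.
$$
After equal powers are collected, the coefficient of $\lambda(1)^c$ is $e^{\mathrm i\pi c}\sum_{l:c_l=c}|v_l|$. It is non-zero and algebraic over $\mathbb K$. The exponents are rational, so the real number $\lambda(1)$ is algebraic over $\mathbb K$ and hence belongs to $\mathbb K$. This was excluded in Step 2. ∎

#### Proof of Corollary 3.3

Part (i) follows from Theorems 3.1 and 3.2(a).

For (ii), observe first that equal multisets of responses force equal direct effects. Indeed, $g_h(i,j)\le\gamma d_j$ unless $(j,h)=(i,0)$. The value $\max_jd_j$ can therefore occur in the multiset of region $i$ only as $d_i$.

Suppose that the multisets agree and $r_{\max}\le1$. Then $\mathcal K$ preserves vectors with equal components, so (7) yields identically distributed errors.

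Conversely, suppose that identically distributed errors attain a Dirichlet law. Fix $\xi\ne\mathbf 0$ and put $u(x)=-\log|\mathbb E\exp(\mathrm ixE_t(1)\xi)|$. The derivation of (11) gives
$$
\hat u(s)\sum_{h,j}g_h(i,j)^s=\frac{\pi\,\Xi(s)}{2s\sin(\pi s/2)}>0\qquad(1<s<2)
$$
for every $i$. The sums on the left thus agree on $(1,2)$, and by analyticity for all $s>1$. Letting $s\to\infty$ and removing the largest terms successively shows that the multisets agree.

Hence all $d_j=M_{jj}(\psi)$ are equal. For $\psi$ transcendental over $\mathbb K$, the rational functions $M_{jj}$ must then coincide, so $\mathbf W$ is walk-regular. Part (i) now gives $r_{\max}\le1$. ∎

#### Proof of Theorem 3.4

Write $\mathbf P=\mathbf P_{\mathbf\Pi}$.

**Step 1: Necessity.** The expectation $\mathbb E\exp(Y_t(i)\xi)$ is finite exactly when all coordinates of $u=\alpha+\mathbf V^\top\xi$ are positive. By independence and stationarity,
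$$
\mathbb Ee^{Y_t(i)\xi}=\mathbb Ee^{Y_t(i)\mathbf\Pi\xi}\;\mathbb Ee^{E_t(i)\xi}.
$$
Finiteness at $\xi$ therefore implies finiteness at $\mathbf\Pi\xi$. Since $\alpha+\mathbf V^\top\mathbf\Pi\xi=\mathbf Pu$, the matrix $\mathbf P$ maps the simplex $\{u>0,\ \mathbf 1^\top u=a\}$ into itself. Letting $u$ approach the vertices shows that $\mathbf P$ is non-negative, which proves (i).

**Step 2: A candidate error density.** In (ii), all entries of $\mathbf P$ are at least $\varepsilon=(1-\bar r)\min_k\mu_k$. For $x$ in the closed unit simplex $\Delta$ and $w\in\mathbb C^D$ with positive real parts, put
$$
C_l(w)=\prod_kw_k^{P_{kl}},\qquad S_x(w)=\sum_lx_lC_l(w).
$$
Each $C_l(w)$ has positive real part. Its argument differs from $\varepsilon\sum_k\arg w_k$ by at most $(1-D\varepsilon)\pi/2$. Thus, for real vectors $c>0$ and $\eta$,
$$
|S_x(c+\mathrm i\eta)|\ge\sin(D\varepsilon\pi/2)\,S_x(c)\prod_k\big(1+\eta_k^2/c_k^2\big)^{\varepsilon/2}. \tag{15}
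$$
For $a\varepsilon>1$, the integral
$$
q_a(x)=\frac1{(2\pi\mathrm i)^D}\int_{c+\mathrm i\mathbb R^D}e^{w_1+\dots+w_D}S_x(w)^{-a}\,dw
$$
converges absolutely and uniformly in $x$. It is real by conjugation, and independent of $c$ by Cauchy's theorem.

For $u=\alpha+\mathrm i\mathbf V^\top\xi$, whose coordinates sum to $a$, the Dirichlet integral gives
$$
\Gamma(a)\int_\Delta S_x(w)^{-a}\prod_lx_l^{u_l-1}dx=\prod_l\Gamma(u_l)\,C_l(w)^{-u_l}=\prod_l\Gamma(u_l)\prod_kw_k^{-(\mathbf Pu)_k}.
$$
Apply Fubini's theorem, justified by (15), and the formula $(2\pi\mathrm i)^{-1}\int e^ww^{-z}dw=1/\Gamma(z)$ in each variable. This yields
$$
\Gamma(a)\int_\Delta q_a(x)\prod_lx_l^{u_l-1}dx=\frac{\prod_l\Gamma(u_l)}{\prod_k\Gamma((\mathbf Pu)_k)}=\frac{f(\xi)}{f(\mathbf\Pi\xi)}. \tag{16}
$$
The right-hand side equals one at $\xi=\mathbf 0$. If $q_a\ge0$, then $\Gamma(a)q_a(x)\prod_lx_l^{\alpha_l-1}$ is therefore the density of a composition whose ilr coordinates have characteristic function (16).

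**Step 3: The saddle point.** Put $\Phi(w)=\sum_kw_k-\log S_x(w)$ and $m_l(\omega)=x_lC_l(\omega)/S_x(\omega)$. The continuous map $\omega\mapsto\mathbf Pm(\omega)$ sends $\{\omega\in\Delta:\min_k\omega_k\ge\varepsilon\}$ into itself, so it has a fixed point $\omega$. At this point
$$
\partial_k\Phi(\omega)=1-(\mathbf Pm(\omega))_k/\omega_k=0 .
$$
As $\mathbf P$ ranges over the column-stochastic matrices with entries at least $\varepsilon$, the set $\mathcal C$ of all such triples $(x,\mathbf P,\omega)$ is compact.

The Hessian $\mathbf H$ of $\Phi$ at $\omega$ satisfies
$$
\eta^\top\mathbf H\eta=\Big(\sum_k\eta_k\Big)^2+\sum_lm_l(\omega)\Big[\sum_kP_{kl}\frac{\eta_k^2}{\omega_k^2}-\Big(\sum_kP_{kl}\frac{\eta_k}{\omega_k}\Big)^2\Big].
$$
Each bracket is a variance, and it vanishes only if $\eta$ is proportional to $\omega$. The first term then vanishes only for $\eta=\mathbf 0$. Hence $\mathbf H$ is positive definite, uniformly on $\mathcal C$.

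Next put $\theta_k=\arg(\omega_k+\mathrm i\eta_k)$. Strict concavity of $\log\cos$ gives
$$
\operatorname{Re}C_l(\omega+\mathrm i\eta)=C_l(\omega)\,\frac{\cos(\sum_kP_{kl}\theta_k)}{\prod_k(\cos\theta_k)^{P_{kl}}}\ge C_l(\omega),
$$
with strict inequality unless all $\theta_k$ agree. If they agree, then $|S_x(\omega+\mathrm i\eta)|=S_x(\omega)/\cos\theta_1$. In both cases, $|S_x(\omega+\mathrm i\eta)|>S_x(\omega)$ for $\eta\ne\mathbf 0$.

Use the Hessian for small $\eta$, this strict inequality on compact annuli, and (15) for large $\eta$. Together they give a constant $c_0>0$ such that, throughout $\mathcal C$,
$$
|S_x(\omega+\mathrm i\eta)|\ge S_x(\omega)\big(1+c_0\|\eta\|^2\big)^{c_0}. \tag{17}
$$

**Step 4: Positivity.** Substitute $w=a(\omega+\mathrm i\zeta/\sqrt a)$. Since $S_x$ is homogeneous of degree one, $q_a(x)$ is a positive multiple of
$$
I_a=\int_{\mathbb R^D}\exp\Big(a\big[\Phi(\omega+\mathrm i\zeta/\sqrt a)-\Phi(\omega)\big]\Big)d\zeta .
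$$
By (17), the integrand has modulus at most $(1+c_0\|\zeta\|^2/a)^{-c_0a}$. This bound decreases in $a$ and is integrable once $2c_0a>D$.

Along any sequence with $a\to\infty$ and $(x,\mathbf P,\omega)$ convergent in $\mathcal C$, Taylor's formula and dominated convergence give
$$
I_a\to(2\pi)^{D/2}(\det\mathbf H)^{-1/2}>0,
$$
where $\mathbf H$ is evaluated at the limiting triple. By compactness, $q_a>0$ on $\Delta$ for all $a\ge a_0$, where $a_0$ depends only on $D$ and $\varepsilon$.

Finally, give the errors the characteristic function (16). The first $m$ terms of (3) then have characteristic function $f(\xi)/f(\mathbf\Pi^m\xi)$. This tends to $f(\xi)$, because $\|\mathbf\Pi^m\|\le C_\mu\bar r^m$. A series of independent vectors that converges in distribution also converges almost surely, so $\operatorname{Dir}(a\mu)$ is attainable. ∎

#### Proof of Theorem 3.5

Attach the matrix $w_{kk'}\mathbf\Psi$ to a spatial step of the walk and $\mathbf\Pi_\ell$ to a temporal step. Multiply along a path, placing later steps on the left. The value of $|\cdot|_\mu$ at this product is at most the probability of the path in the scalar comparison model. All path sums therefore converge absolutely, and $\mathbf G_h(i,j)$ is the sum over paths from $(i,0)$ to $(j,h)$.

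For $(j,h)\ne(i,0)$, let $\mathbf B_h(i,j)$ be the sum over those paths that reach $(j,h)$ for the first time at their last step. Then
$$
\mathbf G_h(i,j)=\mathbf G_0(j,j)\mathbf B_h(i,j),\qquad |\mathbf B_h(i,j)|_\mu\le b_h(i,j).
$$
Put $\mathbf B_0(i,i)=\mathbf 0$. If $\mathbf F_j$ is the sum over first-return paths from $(j,0)$ to itself, then $\mathbf G_0(j,j)(\mathbf I-\mathbf F_j)=\mathbf I$. So $\mathbf G_0(j,j)$ is invertible. With $U_t(j)=E_t(j)\mathbf G_0(j,j)$,
$$
Y_t(i)=U_t(i)+\sum_{h,j}U_{t-h}(j)\mathbf B_h(i,j).
$$

Redefine $(\mathcal K\phi)_i(\xi)=\sum_{h,j}\phi_j(\mathbf B_h(i,j)\xi)$. Submultiplicativity and (4) give
$$
|(\mathcal K^m\kappa)_i(\xi)|\le CC_\mu^2\gamma^m\|\xi\|^2,
$$
so (7) again converges and solves $\phi+\mathcal K\phi=\kappa$.

Fix $i$. For each $(h,j)$ with $b_h(i,j)>0$, put $\beta_{hj}=b_h(i,j)/\bar r$ and $\mathbf A_{hj}=\mathbf B_h(i,j)/\beta_{hj}$. The remaining $\mathbf B_h(i,j)$ vanish. We have $\sum_{h,j}\beta_{hj}\le1$ and $|\mathbf A_{hj}|_\mu\le\bar r$, and
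$$
(\kappa-\mathcal K\kappa)_i(\xi)=\Big[\kappa(\xi)-\sum_{h,j}\kappa(\beta_{hj}\xi)\Big]+\sum_{h,j}\Big[\kappa(\beta_{hj}\xi)-\kappa(\mathbf A_{hj}\beta_{hj}\xi)\Big].
$$
The first bracket is an exponent by (6). Each other bracket is an exponent by Theorem 3.4(ii), since centring only adds a deterministic shift. The second series in (7) now shows that every $\phi_i$ is an exponent.

Take independent $U_t(i)$ with these exponents, and set
$$
E_t(i)=U_t(i)\mathbf G_0(i,i)^{-1}+\mathbb E\operatorname{ilr}(Z)\Big(\mathbf I-\mathbf\Psi-\sum_\ell\mathbf\Pi_\ell\Big).
$$
As in the proof of Theorem 3.1, series (3) converges almost surely and its centred part has exponent $\kappa$. Since $\mathbf W\mathbf 1=\mathbf 1$, its mean is $\mathbb E\operatorname{ilr}(Z)$. Thus every $Z_t(i)$ has the law $\operatorname{Dir}(a\mu)$. ∎
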